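# Certificates or Cycles: An Exact Convergence Criterion for Stationary Implicit and Viscosity Rules with Positive Weights in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Postolache, Nandal and Chugh (*Mathematics* **2019**, *7*, 773) gave sufficient conditions for the convergence of one viscosity implicit rule. We determine which rules of this kind converge. We consider all consistent linear schemes with constant coefficients and positive weights for finding a common zero of $\eta$-inverse strongly monotone operators in Hilbert space; common fixed points of nonexpansive mappings correspond to $\eta=1/2$. A scheme may be implicit, use several earlier iterates, and evaluate an operator repeatedly. If its stage equations are solvable and square-summable defects are allowed in them, then boundedness for all data, weak convergence for all data, and strong convergence of the viscosity version are equivalent. They hold exactly when the scheme has a finite semidefinite certificate. Every scheme has a critical value $\eta_*$: above it there is a certificate, and below it there is an exact nonconvergent periodic orbit in finite dimension. We also show that linear test problems do not decide convergence, and that the length of a certificate cannot be bounded in terms of the size of the scheme. As applications, we obtain sharp constant-parameter ranges for the rule of Postolache, Nandal and Chugh and for implicit forward-backward splitting.

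**Keywords:** viscosity implicit rule; common fixed point; multistep scheme; converse Lyapunov theorem; periodic orbit; monotone inclusion problem

**MSC:** 47H05; 47H09; 47J25; 93D10

## 1. Introduction

Feasibility, equilibrium and minimization problems often reduce to finding a common fixed point of nonexpansive mappings [1]. Many iterations have been designed for this task. They use averaging [2], repeated evaluations [3], inertia [4], or implicit steps [5]. A viscosity term [6] is usually added to obtain strong convergence, as in the implicit rules of Xu et al. [7] and Ke and Ma [8].

Postolache, Nandal and Chugh [9] combined an implicit step, a viscosity term, two resolvents and finitely many averaged mappings. They proved strong convergence assuming only that the viscosity parameters tend to zero and have infinite sum. Their theorem gives sufficient conditions for one arrangement of these ingredients. This raises a general question: *which arrangements converge, and can convergence always be proved by one method?*

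Several theories give partial answers. Algebraic stability [10,11] and the lossless S-procedure [12] give exact quadratic criteria when the operators may change with time. For a fixed operator one can also compare evaluations made at different times. This leads to the multipliers of Zames and Falb [13] and Willems and Brockett [14], extended to repeated nonlinearities in [15] and applied to algorithms in [16,17].

The closest converse known to us is due to Kharitenko and Scherer [18]. They showed that the multiplier test is exact for robust input-output stability of a stable linear system coupled to a gradient nonlinearity of arbitrary dimension. In optimization, one can search for Lyapunov functions of a prescribed form [19] and for periodic counterexamples [20] (see also [21]), but failure of one search does not by itself imply success of the other.

Fixed point schemes present two further difficulties. Their linear part has the eigenvalue 1, so there is no exponential stability. In addition, a counterexample must satisfy the nonexpansiveness inequalities exactly, for all pairs of times, with mappings that have a common fixed point.

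We answer the question for consistent schemes with constant coefficients and positive weights. Theorem 1 shows that a well-defined scheme converges under square-summable defects if and only if it has a finite certificate, and that strong viscosity convergence is then automatic. Theorem 2 shows that, except at one critical parameter value, a scheme has either a certificate or an exact nonconvergent periodic orbit. Section 4 contains applications and shows that simpler criteria are insufficient.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Matrices act on tuples of vectors by linear combination, and real quadratic forms extend to such tuples through inner products. We write $\mathbf 1$ for a column of ones, $\mathbb T$ for the unit circle, and $\operatorname{Re}X=(X+X^*)/2$. For $\eta>0$, put
$$q_\eta(v,r)=\langle v,r\rangle-\eta\|r\|^2 .$$
An operator $F:H\to H$ is *$\eta$-inverse strongly monotone* ($\eta$-ism) if $q_\eta(u-v,Fu-Fv)\ge0$ for all $u,v$. Equivalently, $I-2\eta F$ is nonexpansive.

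By *$\eta$-data* we mean a real Hilbert space and $\eta$-ism operators $F_1,\dots,F_m$ on it with $Z=\bigcap_iF_i^{-1}0\neq\emptyset$. Nonexpansive mappings $T_i$ correspond to $F_i=I-T_i$ and $\eta=1/2$. Multiplying the operators by a step size $h$ replaces $\eta$ by $\eta/h$.

**Definition 1.** A *scheme* with $d$ states and $s$ stages consists of real matrices $A,B,C,D$ and a surjection $\pi:\{1,\dots,s\}\to\{1,\dots,m\}$. An *orbit* is a sequence of states $x_n\in H^d$, stages $v_n\in H^s$ and residuals $r_n\in H^s$ such that
$$v_n=Cx_n-Dr_n+e_n,\qquad r_n^j=F_{\pi(j)}v_n^j, \tag{1}$$
$$x_{n+1}=Ax_n-Br_n. \tag{2}$$
The vectors $e_n$ are the *defects*, and the orbit is *exact* if they vanish. A *viscosity orbit* satisfies (1) and
$$x_{n+1}=\alpha_n\mathbf 1g(x_n^1)+(1-\alpha_n)(Ax_n-Br_n), \tag{3}$$
where $g$ is a contraction. An orbit *converges* if all components of $x_n$ and $v_n$ converge to the same point of $Z$.

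We assume the following throughout.

- **(H1)** Consistency: $C\mathbf 1=\mathbf 1$ and $A^n\to\mathbf 1\ell^T$, where $\ell^T\mathbf 1=1$.
- **(H2)** Positive weights: all entries of $a=B^T\ell$ are positive.

Where stated, we also assume:

- **(H3)** Solvability: for all $\eta$-data and $c\in H^s$, the system $v=c-Dr$, $r^j=F_{\pi(j)}v^j$ has a solution.

Condition (H3) is automatic for *explicit* schemes, those with $D$ strictly lower triangular. For example, Ishikawa's scheme with constant parameters $\beta,\beta'\in(0,1)$ reads $v^1=x$, $v^2=x-\beta'r^1$, $x^+=x-\beta\beta'r^1-\beta r^2$, and satisfies (H1)–(H3).

Put $y_n=\ell^Tx_n$ and $|a|=\sum_ja_j$. Equation (2) gives $y_{n+1}=y_n-a^Tr_n$. The matrix $A_0=A-\mathbf 1\ell^T$ has spectral radius less than 1, so
$$G(z):=D+C(zI-A)^{-1}B=\frac{\mathbf 1a^T}{z-1}+G_0(z),$$
where $G_0$ has no poles in $|z|\ge1$.

For $\pi(i)=\pi(j)$ and $k\in\mathbb Z$, let $\Delta_{ijk}(z)$ be the row vector $\rho\mapsto\rho_i-z^{-k}\rho_j$. Only such triples $(i,j,k)$ are used below. At *level* $\eta$, define
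$$\Pi_0=\operatorname{Re}\big[\operatorname{diag}(a)(G+\eta I)\big],\qquad \Pi_{ijk}=\operatorname{Re}\big[\Delta_{ijk}^*\Delta_{ijk}(G+\eta I)\big].$$
These functions extend analytically to all of $\mathbb T$. Indeed,
$$\Pi_0=\operatorname{Re}\big[\operatorname{diag}(a)(G_0+\eta I)\big]-\tfrac12aa^T,\qquad \frac{\Delta_{ijk}(z)\mathbf 1}{z-1}=\frac{1-z^{-k}}{z-1}. \tag{4}$$
In particular, $\sup_{\mathbb T}\|\Pi_{ijk}\|=O(1+|k|)$.

**Definition 2.** A *certificate of lag $K$ at level $\eta$* is a family $c_{ijk}\ge0$, $0\le k\le K$, such that $\Pi=\Pi_0+\sum c_{ijk}\Pi_{ijk}$ is positive definite at every point of $\mathbb T$.

We need four known results. The first is Kirszbraun's theorem applied to $I-2\eta F$.

**Lemma 1** ([22])**.** *If pairs $(v_\iota,r_\iota)$ in $H\times H$ satisfy $q_\eta(v_\iota-v_{\iota'},r_\iota-r_{\iota'})\ge0$ for all $\iota,\iota'$, then they lie in the graph of an $\eta$-ism operator on $H$.*

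**Lemma 2** (Demiclosedness and Opial's lemma, [1])**.** *If $F$ is ism, $u_n\rightharpoonup u$ and $Fu_n\to0$, then $Fu=0$. If $\|u_n-p\|$ converges for every $p$ in a nonempty set $Z$, and all weak cluster points of $\{u_n\}$ lie in $Z$, then $\{u_n\}$ converges weakly to a point of $Z$.*

**Lemma 3** ([23])**.** *Let $0\le V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\delta_n+\epsilon_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\delta_n\le0$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $V_n\to0$.*

**Lemma 4** (Strict Kalman–Yakubovich–Popov lemma, [24])**.** *Let $\mathcal A,\mathcal B$ be real matrices, where $\mathcal A$ has spectral radius less than 1, and let $\Theta$ be a real quadratic form. Suppose that its Hermitian extension satisfies $\Theta((zI-\mathcal A)^{-1}\mathcal B\rho,\rho)>0$ for all $z\in\mathbb T$ and $\rho\ne0$. Then there are a real quadratic form $\mathcal P$ and $\varepsilon>0$ with*
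$$\mathcal P(\mathcal A\zeta+\mathcal Br)-\mathcal P(\zeta)\le\Theta(\zeta,r)-2\varepsilon(\|\zeta\|^2+\|r\|^2).$$

## 3. Main Results

**Theorem 1.** *Let $\eta>0$, and let a scheme satisfy (H1)–(H3). The following are equivalent.*

- *(a) The scheme has a certificate at level $\eta$.*
- *(b) For all $\eta$-data, every orbit with $\sum\|e_n\|^2<\infty$ converges weakly.*
- *(c) For all $\e$-independent choices of $\eta$-data, every orbit with $\sum\|e_n\|^2<\infty$ has bounded states.*
- *(d) For all $\eta$-data, all contractions $g$, and all parameters with*
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \textstyle\sum\alpha_n=\infty, \tag{5}$$
*every viscosity orbit with $\sum\|e_n\|^2<\infty$ converges strongly to the unique fixed point of $P_Zg$.*

*In (b), (c) and (d) alike, the quantifier ranges over all $\eta$-data. Condition (a) implies (b)–(d) even without (H3). If (a) fails, then for every null sequence $\{\alpha_n\}\subset[0,1]$ there are $\eta$-data on $\ell^2$ having an unbounded viscosity orbit with $g=0$ and square-summable defects.*

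**Theorem 2.** *Every scheme satisfying (H1) and (H2) has a critical value $\eta_*\in[0,\infty)$ with the following properties.*

- *(a) A certificate exists at level $\eta>0$ if and only if $\eta>\eta_*$.*
- *(b) If $0<\eta<\eta_*$, then some finite-dimensional $\eta$-data have an exact periodic orbit with $r\not\equiv0$. This orbit does not converge.*
- *(c) If the coefficients are algebraic numbers, then $\eta_*$ can be computed to any prescribed accuracy.*

We first derive convergence from a certificate. The form supplied by Lemma 4 may be indefinite. To obtain a lower bound, we use the reduction of an electrical network to its boundary (Kron reduction, see [25]).

**Lemma 5.** *Suppose there is a certificate of lag $K\ge1$ at level $\eta$. Let (1) hold for $\eta$-data, let $x_{n+1}=Ax_n-Br_n+f_n$, and put*
$$\zeta_n=\big(x_n-\mathbf 1y_n,\ (v_{n-k}-\mathbf 1y_n)_{k=1}^K,\ (r_{n-k})_{k=1}^K\big),\qquad t_n^2=\|\zeta_n\|^2+\|r_n\|^2 .$$
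*There are a quadratic form $\mathcal P$ and $\varepsilon>0$ such that, for $p\in Z$ and $n\ge K$, the quantity $V_n=\frac12\|y_n-p\|^2+\mathcal P(\zeta_n)$ satisfies*
$$V_{n+1}\le V_n-\varepsilon t_n^2+\langle y_n-p,\ell^Tf_n\rangle+O(\|e_n\|^2+\|f_n\|^2), \tag{6}$$
$$V_n\asymp\|y_n-p\|^2+\|\zeta_n\|^2. \tag{7}$$
*The constants depend only on the scheme, the level and the certificate.*

**Proof.** Define
$$\sigma_n=\sum_ja_jq_\eta(v_n^j-p,r_n^j)+\sum c_{ijk}\,q_\eta(v_n^i-v_{n-k}^j,\,r_n^i-r_{n-k}^j).$$
First suppose that $e_n=f_n=0$, and let $r_n$ be arbitrary. Then $\zeta_{n+1}=\mathcal A\zeta_n+\mathcal Br_n$, where $\mathcal A$ is block triangular with diagonal blocks $A_0$ and zero. Since $a^Tr_n=y_n-y_{n+1}$,
$$\sigma_n=\tfrac12\|y_n-p\|^2-\tfrac12\|y_{n+1}-p\|^2-\Theta(\zeta_n,r_n)$$
for a fixed quadratic form $\Theta$.

Substitute $p=0$, $r_n=z^n\rho$ and $x_n=-z^n(zI-A)^{-1}B\rho$, where $z\in\mathbb T\setminus\{1\}$. Then $|y_n|$ is constant and $\Theta=-\sigma_n=\rho^*\Pi(z)\rho$. By continuity, the hypothesis of Lemma 4 also holds at $z=1$. Hence
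$$V_{n+1}\le V_n-\sigma_n-2\varepsilon t_n^2. \tag{8}$$

Nonzero $e_n,f_n$ add to the right side the term $\langle y_n-p,\ell^Tf_n\rangle$ and terms of order $t_n(\|e_n\|+\|f_n\|)+\|e_n\|^2+\|f_n\|^2$. Under (1) we have $\sigma_n\ge0$, so Young's inequality gives (6).

To prove (7), fix $n$. For each operator, form a graph whose vertices are an extra vertex $\partial$ and the pairs $(j,h)$, where $j$ is a stage using that operator and $h\ge n-K$. For $h\ge n$, join $(j,h)$ to $\partial$ with weight $a_j$, and join $(i,h)$ to $(j,h-k)$ with weight $c_{ijk}$. The boundary consists of $\partial$ and the vertices with $h<n$. Each boundary vertex $b$ carries a pair $(v_b,r_b)$ from the graph of the operator, with $(p,0)$ at $\partial$.

Let $u_b$ be the probability that the weighted random walk first meets the boundary at $b$. From every interior vertex the walk jumps to $\partial$ with probability bounded below. Thus $\sum_bu_b=1$, and $u_b$ decays exponentially in $h$ for $b\ne\partial$.

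Replace the residuals at times $h\ge n$ by the harmonic function $r=\sum_bu_br_b$. Continue the states and stages by the linear equations with $e=f=0$. Then $\zeta_h\to0$, $y_h$ converges, and $w=v-\eta r$ is bounded.

Let $\mathcal E$ be the Dirichlet form of the graph. This graph contributes $\mathcal E(w,r)$ to $\sum_{h\ge n}\sigma_h$. Summation by parts is absolutely convergent, and harmonicity gives
$$\mathcal E(w,r)=\sum_{b,b'}\Lambda_{bb'}\langle w_b,r_{b'}\rangle,\qquad \Lambda_{bb'}=\mathcal E(u_b,u_{b'}).$$
The matrix $\Lambda$ is symmetric with zero row sums. For $b\ne b'$, the entry $\Lambda_{bb'}$ is minus the weighted sum of $u_{b'}$ over the neighbors of $b$, so it is nonpositive. Therefore
$$\mathcal E(w,r)=-\tfrac12\sum_{b\ne b'}\Lambda_{bb'}\,q_\eta(v_b-v_{b'},r_b-r_{b'})\ge0 .$$
Summing (8) along this continuation gives $V_n\ge2\varepsilon\|\zeta_n\|^2$. Together with $|\mathcal P(\zeta)|=O(\|\zeta\|^2)$, this proves (7). $\square$

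**Lemma 6.** *In the setting of Lemma 5, let $g$ be a contraction and let (5) hold for large $n$. Suppose that, for large $n$,*
$$\|e_n\|+\|f_n\|\le\bar e_n+O\big(\alpha_n(1+\|y_n\|+t_n)\big),\qquad \textstyle\sum\bar e_n^2<\infty,$$
$$\ell^Tf_n=\alpha_n(g(y_n)-y_n)+O\big(\alpha_nt_n+\alpha_n^2(1+\|y_n\|)\big).$$
*Then all components of $x_n$ and $v_n$ converge strongly to $p=P_Zg(p)$.*

**Proof.** Put $Y_n=\|y_n-p\|$ and $b_n=\langle y_n-p,g(p)-p\rangle$. If $k_g<1$ is the contraction coefficient, then
$$\langle y_n-p,g(y_n)-y_n\rangle\le-(1-k_g)Y_n^2+b_n.$$
By Young's inequality, the remaining perturbation terms in (6) are at most
$$\tfrac\varepsilon4t_n^2+O\big(\alpha_n^2(1+Y_n^2+t_n^2)+\bar e_n^2\big).$$
Using (7) and $\alpha_n\to0$, we obtain $c>0$ such that, for large $n$,
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n\Big(b_n-\frac{\varepsilon t_n^2}{4\alpha_n}+O(\alpha_n)\Big)+O(\bar e_n^2).$$
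Since $b_n=O(\sqrt{V_n})$, the sequence $\{V_n\}$ is bounded.

The expression in large parentheses has nonpositive upper limit. Otherwise, along a subsequence, $t_n\to0$ while $b_n$ stays above a positive constant. Along that subsequence $r_n\to0$ and $v_n-\mathbf 1y_n\to0$, so the weak cluster points of $y_n$ lie in $Z$ by Lemma 2. This contradicts $p=P_Zg(p)$.

Lemma 3 now gives $V_n\to0$, and (7) completes the proof. $\square$

We turn to the converse. A *cycle at level $\eta$* is a finite-dimensional periodic solution of
$$x_{n+1}=Ax_n-Br_n,\qquad v_n=Cx_n-Dr_n \tag{9}$$
such that $r\not\equiv0$ and
$$q_\eta(v_n^i-v_{n'}^j,\,r_n^i-r_{n'}^j)\ge0\quad\text{whenever }\pi(i)=\pi(j). \tag{10}$$
A cycle is *balanced* if all inner products of its terms are invariant under time shifts and $\sum_ja_jq_\eta(v_n^j,r_n^j)\ge0$. Note that an $N$-periodic sequence $r$ gives an $N$-periodic solution of (9) whenever $\sum_{n=1}^Na^Tr_n=0$.

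**Lemma 7.** *Let $b\in\mathbb R^s$ satisfy $b_i=b_j$ whenever $\pi(i)=\pi(j)$. Suppose that $a^Tb\ne0$ and that $b^T\Pi_0(1)b\le0$ at level $\eta$. Then, for $0<\eta'<\eta$, there is a balanced cycle in $\mathbb R^2$ at level $\eta'$, with nonconstant $y_n$ and with $q_{\eta'}(v_n^j,r_n^j)\ge0$ for all $j,n$.*

**Proof.** Put $G_1=G_0-\frac12\mathbf 1a^T$ and $z=e^{\mathrm i\omega}$. Then $G=G_1-\frac{\mathrm i}2\cot(\omega/2)\mathbf 1a^T$. By (4), there is $\eta_0\ge\eta$ with
$$b^T\operatorname{diag}(a)(G_1(1)+\eta_0I)b=0.$$
For real $(\tau,\theta,\omega)$ near $(0,\eta_0,0)$, let
$$\rho=\big[I+\mathrm i\tau\operatorname{diag}(b)(G_1(z)+\theta I)\big]^{-1}b .$$
Consider the real analytic equations
$$\tau\operatorname{Re}(a^T\rho)+2\tan(\omega/2)=0,\qquad \tau^{-1}\operatorname{Im}(a^T\rho)=0 .$$
They hold at $(0,\eta_0,0)$. Their Jacobian in $(\tau,\theta)$ is triangular there, with nonzero diagonal entries $a^Tb$ and $-\sum a_jb_j^2$. Thus, for $\omega=2\pi/N$ and large $N$, they have a solution with $\tau\ne0$ and $\theta>\eta'$.

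In $\mathbb C=\mathbb R^2$, take $r_n=z^n\rho$ and $v_n=-z^nG(z)\rho$. The two equations give $-G\rho=-G_1\rho+\mathbf 1/(\mathrm i\tau)$. Hence
$$r_n^j=\mathrm i\tau b_j(v_n^j-\theta r_n^j).$$
It follows that $q_\theta$ vanishes on every pair $(v_n^j,r_n^j)$ and on every difference in (10). Finally, $a^T\rho\neq0$, so $y_n$ is nonconstant. $\square$

The next lemma is the main step.

**Lemma 8.** *If there is no certificate at level $\eta$, then there is a balanced cycle at every level $\eta'\in(0,\eta)$.*

**Proof.** Work in the space of continuous Hermitian matrix functions $\Phi$ on $\mathbb T$ with $\Phi(\bar z)=\overline{\Phi(z)}$. The cone generated by $\Pi_0$ and the $\Pi_{ijk}$ misses the open cone of positive definite functions. Indeed, a small multiple of $\Pi_0$ could be added to a positive definite member, and normalization would give a certificate.

By the Hahn–Banach and Riesz theorems, there is a nonzero positive semidefinite matrix measure $\mu$, with the same symmetry, such that
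$$\psi_0:=-\int\operatorname{tr}(\Pi_0\,d\mu)\ge0,\qquad \psi_{ij}(k):=-\int\operatorname{tr}(\Pi_{ijk}\,d\mu)\ge0. \tag{11}$$
This holds for all $k\in\mathbb Z$, because $\psi_{ij}(-k)=\psi_{ji}(k)$.

Choose vectors $r_n^j$ in a real Hilbert space with
$$\langle r_n^i,r_{n-k}^j\rangle=\Gamma_{ij}(k):=\int z^k\,d\mu_{ij},$$
and put $\nu_{ij}(k)=\|r_0^i-r_{-k}^j\|^2$ and $\tau=\eta-\eta'$. Lowering the level to $\eta'$ adds $\tau\nu_{ij}(k)$ to $\psi_{ij}(k)$. It adds $\tau\sum a_j\Gamma_{jj}(0)>0$ to $\psi_0$.

Suppose a nonzero measure of this kind is carried by the $N$-th roots of unity and satisfies $\mu(\{1\})a=0$. Then $r$ is periodic and $a^Tr$ has mean zero. Solve (9) one Fourier mode at a time, with $y$ of mean zero. The modes are orthogonal, so all inner products are shift invariant. Moreover, $\psi_{ij}(k)$ are the quantities in (10), and $\psi_0$ is the weighted sum in the definition of a balanced cycle. It therefore suffices to construct such a measure satisfying (11) at level $\eta'$.

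Put $W=\mu(\{1\})$. By (4) and dominated convergence,
$$\psi_{ij}(k)/k\to(Wa)_j-(Wa)_i\qquad(k\to\pm\infty).$$
Thus (11) forces $(Wa)_i=(Wa)_j$ whenever $\pi(i)=\pi(j)$. Let $b=Wa/\sqrt{a^TWa}$ if $Wa\ne0$, and let $b=0$ otherwise.

**Case 1.** Suppose that $b\ne0$ and $b^T\Pi_0(1)b\le0$. Then Lemma 7 applies.

**Case 2.** Otherwise, subtract $bb^T$ from the atom at 1. The measure remains positive semidefinite, and no $\psi_{ij}(k)$ changes, because $\Delta_{ijk}(1)b=0$. If $b\neq0$, then $\psi_0$ becomes positive, so the measure remains nonzero. We may therefore assume that $\mu(\{1\})a=0$.

Call a stage $j$ *periodic* if $\{r_n^j\}$ is periodic. Let $N_0$ be a common period of these stages, with $N_0=1$ if there are none. Write $\mu=\mu^p+\mu^c$, where $\mu^p$ is the restriction to the $N_0$-th roots of unity. The contribution of $\mu^p$ to $\psi_{ij}(k)$ is $N_0$-periodic in $k$.

Let $\Gamma^c$ be the covariance of $\mu^c$. Then $\Gamma^c_{jj}(0)=0$ exactly for the periodic stages. Dominated convergence also gives
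$$\sup_{h\in\mathbb Z}\Big\|\sum_{l=1}^n\Gamma^c(h+lN_0)\Big\|=o(n). \tag{12}$$

Two nonperiodic stages can agree up to at most one time shift, and these shifts add under composition. We can therefore choose integers $o_j$ such that, for nonperiodic $i,j$,
$$\nu_{ij}(k)=0\quad\Longrightarrow\quad k=o_i-o_j.$$
Set $o_j=0$ for periodic stages. Call $(i,j,k)$ *rigid* if both stages are periodic or $\nu_{ij}(k)=0$. Lowering the level need not improve these constraints, so we shall preserve them exactly.

*Truncation.* Put $\varphi(k)=\max\{1-|k|/L,0\}$. Keep $\mu^p$ and replace $\Gamma^c$ by
$$\Gamma^L_{ij}(k)=\varphi(k-o_i+o_j)\Gamma^c_{ij}(k).$$
This is a product of positive semidefinite kernels. It has finite support, so its spectral density $R(z)$ is a positive semidefinite trigonometric polynomial.

For a rigid triple, $\Delta_{ijk}R\Delta_{ijk}^*$ has integral zero, and hence $R\Delta_{ijk}^*=0$ on $\mathbb T$. Thus only $\mu^p$ contributes to a rigid constraint, before and after the replacement.

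Denote the quantities of the new measure by $\psi^L_{ij}$ and $\nu^L_{ij}$. We claim that there is a positive function $\epsilon(n)=o(n)$, independent of $L$, such that
$$\psi^L_{ij}(k)\ge-\epsilon(k')/L,\qquad k\ge0,\quad k'=\min\{k,L\}. \tag{13}$$
We may enlarge $\epsilon$ from line to line.

Taking a difference in $k$ in the definition of $\Pi_{ijk}$ produces a factor $z-1$, which cancels the pole of $G$. Expanding in Fourier series, we find that, for any measure,
$$\psi_{ij}(k+1)-\psi_{ij}(k)=\sum_{h\in\mathbb Z}\operatorname{tr}\big(E_h\Gamma(k+h)\big). \tag{14}$$
The real matrices $E_h$ decay exponentially and do not depend on $k$ or on the measure. The value $\psi_{ij}(0)$ has an expansion of the same kind.

Let $\chi$ and $\chi_L$ be the contributions of $\Gamma^c$ and $\Gamma^L$ to $\psi_{ij}$. Then $\chi_L(0)=\chi(0)+O(1/L)$. For $l\ge0$,
$$\varphi(l+h)-\varphi(l)=-\frac hL\,1_{\{l<L\}},$$
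unless $l$ is within distance $|h|$ of $0$ or $L$. In every case the difference is at most $|h|/L$ in absolute value.

Insert this in (14), with $h$ shifted by the bounded differences of the $o_j$, and sum over $0\le l<k$. The exceptional terms contribute $O(1/L)$. The other errors contribute $O(\epsilon(k')/L)$ by (12). Summation by parts therefore gives
$$\begin{aligned}\chi_L(k)&=\chi(0)+\sum_{l=0}^{k-1}\varphi(l)\big(\chi(l+1)-\chi(l)\big)+O(\epsilon(k')/L)\\&=\varphi(k)\chi(k)+\frac1L\sum_{l=1}^{k'}\chi(l)+O(\epsilon(k')/L).\end{aligned}$$

Let $l^*\in[l,l+N_0)$ be congruent to $k$ modulo $N_0$. By (12) and (14), applied to each residue class,
$$\sum_{l=1}^{k'}\big(\chi(l^*)-\chi(l)\big)=O(\epsilon(k')).$$
Now add the periodic contribution of $\mu^p$, using $\varphi(k)+k'/L=1$. We obtain
$$\psi^L_{ij}(k)=\varphi(k)\psi_{ij}(k)+\frac1L\sum_{l=1}^{k'}\psi_{ij}(l^*)+O(\epsilon(k')/L).$$
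By (11), this proves (13).

For a nonrigid triple, $\gamma=\Gamma^c_{ii}(0)+\Gamma^c_{jj}(0)$ is positive. With $\varphi'=\varphi(k-o_i+o_j)$, we have
$$\nu^L_{ij}(k)\ge\varphi'\nu_{ij}(k)+(1-\varphi')\gamma .$$
Choose $k_0>2\max|o_i-o_j|$ so large that $\epsilon(n)\le\tau\gamma n/4$ for all $n\ge k_0$ and all the finitely many values of $\gamma$. For $k,L\ge k_0$, we have $1-\varphi'\ge k'/(2L)$, and hence
$$\psi^L_{ij}(k)+\tau\nu^L_{ij}(k)\ge\frac{\tau\gamma k_0}{4L}.$$
For the finitely many nonrigid triples with $0\le k<k_0$, the left side tends to $\psi_{ij}(k)+\tau\nu_{ij}(k)>0$ as $L\to\infty$. The new value of $\psi_0$ also converges to the old one.

Fix a large $L$. From now on all quantities are taken at level $\eta'$. Then $\psi_0>0$, the rigid constraints hold, and all nonrigid constraints are bounded below by one positive constant.

*Periodization.* Let $N$ be a large multiple of $N_0$. Replace the density $R$ by the atoms $R(z)/N$ at the $N$-th roots of unity **other than** 1. The resulting total measure still satisfies $\mu(\{1\})a=0$. Rigid constraints are unchanged, and $\psi_0>0$ for large $N$ by convergence of Riemann sums.

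The covariance of the new atoms is $\sum_l\Gamma^L(k+lN)-R(1)/N$. Let $\chi_{L,N}$ be their contribution to $\psi_{ij}$. By (14), the increments $\dot\chi(k)=\chi_L(k+1)-\chi_L(k)$ decay exponentially, and
$$\chi_{L,N}(k+1)-\chi_{L,N}(k)=\sum_l\dot\chi(k+lN)-\frac{\chi_L(+\infty)-\chi_L(-\infty)}N .$$
Also $\chi_{L,N}(0)\to\chi_L(0)$. Consequently, uniformly for $0\le k\le N/2$,
$$\chi_{L,N}(k)=\Big(1-\frac kN\Big)\chi_L(k)+\frac kN\chi_L(k-N)+o(1).$$

The contribution of $\mu^p$ is the same at $k$ and $k-N$. If $(i,j,k)$ is nonrigid, so is $(i,j,k-N)$ for large $N$. Hence every nonrigid constraint with $0\le k\le N/2$ remains positive. Periodicity and symmetry cover the other lags. This is the required measure. $\square$

A balanced cycle need not yet be compatible with a common zero. The next lemma supplies one.

**Lemma 9.** *If there is no certificate at level $\eta$, and $0<\eta'<\eta$, then there is a cycle at level $\eta'$ such that, for all $j,n$,*
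$$q_{\eta'}(v_n^j,r_n^j)\ge\frac{\eta-\eta'}{4|a|},\qquad \sum_ja_j\|r_n^j\|^2\le2. \tag{15}$$

**Proof.** Take a balanced cycle at level $(\eta+\eta')/2$, scaled so that $\sum a_j\|r_n^j\|^2=1$. Subtract the time average of $a^Tv_n/|a|$ from every component of the states and stages. The cycle remains balanced, because $a^Tr$ has mean zero. Now $a^Tv$ has mean zero too. Put
$$q_j=q_{\eta'}(v_n^j,r_n^j),\qquad \bar q=\frac{\sum a_jq_j}{|a|}\ge\frac{\eta-\eta'}{2|a|}.$$
Let $u$ be a new orthogonal unit vector, and define
$$\tilde r_n^j=r_n^j+\delta v_n^j+\delta(\bar q-q_j)u .$$
Since $a^T\tilde r$ has mean zero, (9) has a corresponding periodic solution within $O(\delta)$ of the old one. Translate it by $\delta^{-1}u$, so that
$$\tilde v_n^j=v_n^j+\delta^{-1}u+O(\delta).$$
Then $q_{\eta'}(\tilde v_n^j,\tilde r_n^j)\to\bar q$ as $\delta\downarrow0$, which gives (15).

Consider one of the finitely many constraints (10), with old differences $\Delta v,\Delta r$.

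- If $\Delta r\ne0$, it is strict at level $\eta'$ and remains so for small $\delta$.
- If $\Delta r=0$ and $\Delta v\ne0$, its new value is $\delta\|\Delta v\|^2+O(\delta^2)>0$.
- If both differences vanish, then $q_i=q_j$. Thus $\Delta\tilde r=0$, and the new value is zero. $\square$

**Proof of Theorem 2.** The set of certified levels is open, and it is preserved by increasing $\eta$. It contains all large $\eta$, by (4). This proves (a).

If $0<\eta<\eta_*$, apply Lemma 9 to the levels $\eta_*$ and $\eta$. For each operator, add the pair $(0,0)$ to its stages and apply Lemma 1. This gives the periodic orbit in (b). If it converged, its stages would be constant and lie in $Z$, forcing $r=0$.

For (c), fix a rational level. The existence of a certificate of a given lag is a first-order statement over the real algebraic numbers. By Lemma 1, so is the existence of an exact orbit of a given period with $r\not\equiv0$, since it involves only finitely many vectors. Both statements are decidable by Tarski's theorem.

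Given rationals $0<\eta_1<\eta_2$, search simultaneously for a certificate at $\eta_2$ and such an orbit at $\eta_1$. By (a) and (b), at least one search terminates. The first proves $\eta_*<\eta_2$. The second proves $\eta_*\ge\eta_1$, by Lemma 5. Starting from any certified level, repeated trisection computes $\eta_*$. $\square$

**Proof of Theorem 1.** Assume (a). With $f_n=0$, Lemma 5 shows that $V_n$ converges and $\sum t_n^2<\infty$. Thus $\|y_n-p\|$ converges for each $p\in Z$, while $r_n\to0$ and all components of $x_n,v_n$ differ from $y_n$ by null sequences. Lemma 2 gives (b), and (b) implies (c).

For a viscosity orbit, $f_n=\alpha_n(\mathbf 1g(x_n^1)-Ax_n+Br_n)$ satisfies the hypotheses of Lemma 6. This gives (d).

Now suppose (a) fails. We first construct finite orbits from the zero state whose final state is arbitrarily large compared with their defects.

Fix $\tau\in(0,\eta)$, and take the cycle of Lemma 9 at level $\eta'=\eta-\tau$. Let $u,w$ be orthonormal vectors orthogonal to it. For a large integer $T$, define $\varrho>0$ by
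$$\varrho^2(T|a|+\eta)=\frac{\tau}{4|a|}.$$
Start with $\tilde x_{-1}=0$, and prescribe
$$\tilde v_{-1}^j=\Lambda w,\qquad \tilde r_{-1}^j=w-y_0/|a|,$$
$$\tilde v_n^j=v_n^j+\tau r_n^j+n|a|\varrho u-|a|w,\qquad \tilde r_n^j=r_n^j-\varrho u\qquad(0\le n<T).$$

Since $q_\eta(v+\tau r,r)=q_{\eta'}(v,r)$, the pairs with $n\ge0$ satisfy (10) at level $\eta$. By (15),
$$q_\eta(\tilde v_n^j,\tilde r_n^j)=q_{\eta'}(v_n^j,r_n^j)-(n|a|+\eta)\varrho^2\ge0 .$$
Comparing the pair at time $-1$ with a later pair, or with $(0,0)$, gives $\Lambda+O(1)$, uniformly in $T$. Fix $\Lambda$ so large that these values are positive. Lemma 1 then provides finite-dimensional $\eta$-data, with common zero $0$, that realize all the pairs.

Define the states by (2) and the defects by (1). For $n\ge0$,
$$\tilde y_n=y_n+n|a|\varrho u-|a|w .$$
The difference between $\tilde x_n-\mathbf 1\tilde y_n$ and $x_n-\mathbf 1y_n$ is $O(\varrho)$ plus a geometrically decreasing term. The same is therefore true of $e_n-\tau r_n$. As $T\to\infty$,
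$$\sum_{n=-1}^{T-1}\|e_n\|^2\le\frac{4\tau^2T}{\min_ja_j}+O(1),\qquad \|\tilde y_T\|^2\ge(T|a|\varrho)^2\sim\frac{\tau T}4 .$$
The ratio is arbitrarily small when $\tau$ is small and $T$ is large. By scaling, for every $l\geq1$ we obtain finite-dimensional data and a finite orbit from zero with $\sum\|e_n\|^2<2^{-l}$ and final value $\|y\|>l$.

Let $\alpha_n\to0$ and $g=0$. Take the orthogonal sum of these spaces and operators. Keep the $l$-th component at zero until a time $T_l$. Then prescribe the stages and residuals of its finite orbit, computing the states by (3) and the defects by (1). If $T_l$ is large enough, both strict bounds persist, because $\alpha_n\to0$. Afterwards continue this component with zero defects, using (H3).

Choose the times $T_l$ increasing. At each time only finitely many components are nonzero. We obtain a viscosity orbit with square-summable defects and unbounded states. The choice $\alpha_n=0$ disproves (b) and (c), and any choice satisfying (5) disproves (d). $\square$

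**Remark 1.** If $s=1$, the criterion is simply $\eta+\operatorname{Re}G>0$ on $\mathbb T$. Consider the inertial Mann scheme
$$v_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\beta)v_n+\beta Tv_n,\qquad 0\le\theta<1,\quad\beta>0.$$
Here $G=\frac\beta{1-\theta}\big(\frac1{z-1}-\frac{\theta^2}{z-\theta}\big)$. At level $1/2$ we recover the known condition $\beta(1-\theta+2\theta^2)<(1-\theta)^2$; see [4].

## 4. Applications

### 4.1. The Generalized Viscosity Implicit Rule

Let $\lambda,\beta_1,\dots,\beta_s>0$, and let $S_j=(1-\beta_j)I+\beta_jT_j$, where the $T_j$ are nonexpansive. For a fixed $i\in\{0,\dots,s\}$, consider
$$\begin{cases}u_n=\lambda x_n+(1-\lambda)x_{n+1},\\ x_{n+1}=S_s\cdots S_{i+1}\big(\alpha_ng(x_n)+(1-\alpha_n)S_i\cdots S_1u_n\big).\end{cases} \tag{16}$$
Resolvents correspond to $\beta_j=1/2$, so (16) contains the rule of [9] with constant parameters. Put $\beta_0=\lambda$ and
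$$Q(b)=\sum_{j=0}^s\Big(\frac1{\beta_j}-1\Big)b_j^2\quad\text{on the hyperplane }\sum_{j=0}^sb_j=0 .$$
Let $\beta_h$ be a largest parameter. By the Cauchy–Schwarz inequality, $Q$ is positive definite exactly when
$$\beta_j<1\quad(j\ne h),\qquad \Big(1-\frac1{\beta_h}\Big)\sum_{j\ne h}\frac{\beta_j}{1-\beta_j}<1. \tag{17}$$

**Theorem 3.** *The scheme obtained from (16) with $\alpha_n=0$ has a certificate at level $1/2$ if and only if (17) holds.*

*Suppose that (17) holds and $Z=\bigcap_j\operatorname{Fix}(T_j)\neq\emptyset$. Then this scheme is well defined and converges weakly. If $g$ is a contraction and (5) holds, every sequence satisfying (16) converges strongly to the fixed point of $P_Zg$.*

*If $Q$ takes a negative value, then the scheme with $\alpha_n=0$ has a nonconstant periodic orbit for some nonexpansive mappings of $\mathbb R^2$ with a common fixed point.*

**Proof.** With $r^j=(I-T_j)v^j$, the scheme has $d=1$ and
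$$a_j=\frac{\beta_j}\lambda,\qquad (Dr)_j=\frac{1-\lambda}\lambda\sum_l\beta_lr^l+\sum_{l<j}\beta_lr^l .$$
The matrix $\Pi_0$ is constant. Direct expansion gives $2\lambda\,r^T\Pi_0r=Q(b)$, where $b_j=\beta_jr^j$ for $j\ge1$. Each operator is used once, and $\Pi_{jjk}(1)=0$. Hence a certificate exists exactly when $Q$ is positive definite.

In that case $D+\frac12I$ is strongly monotone for the inner product weighted by $a$. Since each $F_j^{-1}-\frac12I$ is maximal monotone, the stage equations have a unique solution. Weak convergence follows from Theorem 1.

For (16), put $w_n=\alpha_n(g(x_n)-S_i\cdots S_1u_n)$. Then $f_n=w_n/\lambda$, $e_n=O(\|w_n\|)$, and
$$w_n=\alpha_n(g(x_n)-x_n)+O\big(\alpha_n(\|r_n\|+\|w_n\|)\big).$$
Lemma 6 applies with parameters $\alpha_n/\lambda$.

If $Q$ takes a negative value, choose a negative direction $r$ of $\Pi_0$ with $a^Tr\ne0$. It remains negative at a level slightly above $1/2$. Lemmas 7 and 1 give the periodic orbit. $\square$

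**Remark 2.** Theorem 1 of [9] allows variable parameters, but keeps them inside $(0,1)$. For constant parameters, (17) permits one of them to reach or exceed 1. It also shows that the implicitness parameter enters exactly as one more relaxation parameter. The condition is a form of algebraic stability [10], related to the composition rules for conically averaged mappings [26].

### 4.2. Equilibrium Systems and Monotone Inclusions

By Lemma 12 of [9], the general system of generalized equilibrium problems introduced there reduces to a fixed point problem for a product of resolvents and forward steps. Its factors need not have a common fixed point.

**Theorem 4.** *Let (17) hold and let $i=0$ in (16). The convergence conclusions of Theorem 3 for $\{x_n\}$ remain valid with $Z=\operatorname{Fix}(S_s\cdots S_1)\ne\emptyset$.*

*In particular, let $F$ be $\eta$-ism, let $M$ be maximal monotone, and suppose that $Z=(F+M)^{-1}0\neq\emptyset$. Let $g$ be a contraction, let (5) hold, and assume*
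$$0<\lambda<1,\qquad 0<\theta<2\eta/\lambda.$$
*Then every sequence satisfying*
$$x_{n+1}=(I+\theta M)^{-1}(I-\theta F)\big(\alpha_ng(x_n)+(1-\alpha_n)(\lambda x_n+(1-\lambda)x_{n+1})\big)$$
*converges strongly to the fixed point of $P_Zg$. For $\theta>2\eta/\lambda$, the rule with $\alpha_n=0$ has a nonconstant periodic orbit for some such $F,M$ on $\mathbb R^2$.*

**Proof.** Choose $p_0\in Z$ and put $p_j=S_jp_{j-1}$. The nonexpansive mappings
$$\tilde T_jx=T_j(p_{j-1}+x)-T_jp_{j-1}$$
have the common fixed point $0$. The sequence $x_n-p_0$ satisfies (16) for these mappings and the contraction $g(p_0+\cdot)-p_0$.

Their common fixed point set is $Z-p_0$. One inclusion is immediate. For the other, each point of $Z-p_0$ gives a constant orbit, whose limit is a common fixed point by Theorem 3. Theorem 3 now gives the first assertion.

For the inclusion problem, take $\beta_1=\theta/(2\eta)$ and $\beta_2=1/2$. Then (17) reduces to $\beta_1<1/\lambda$, and $Q$ takes negative values when $\beta_1>1/\lambda$. $\square$

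### 4.3. Linear Tests and Short Certificates Are Insufficient

**Theorem 5.** *Among explicit schemes satisfying (H1) and (H2) that evaluate each of two nonexpansive mappings once per step, the following hold.*

- *(a) There is a scheme whose exact orbits converge weakly for all affine mappings with a common fixed point, but which has a nonconvergent periodic orbit for some nonlinear mappings with a common fixed point.*
- *(b) For every $K$, there is a scheme with at most five states that has a certificate at level $1/2$, but none of lag at most $K$.*

**Proof.** Let $w$ be a real rational function with $w(1)=1$ and with no zeros or poles in $|z|\ge1$, including infinity. Consider
$$G(z)=\frac\beta{z-1}\begin{pmatrix}1&w(z)\\ z/w(z)&1\end{pmatrix}. \tag{18}$$
For a proposed certificate, put
$$d_j(z)=\beta+\sum_kc_{jjk}|1-z^k|^2,\qquad \tau(z)=|w(z)|\sqrt{d_1(z)/d_2(z)}.$$
The diagonal entries of $\Pi$ are $(\eta-\beta/2)d_j$. Its off-diagonal entries have modulus $\beta\big|d_1|w|^2-d_2\big|/(2|w||z-1|)$. Thus, for $z\ne1$, positive definiteness is equivalent to
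$$|\tau-\tau^{-1}|<(2\eta/\beta-1)|z-1|. \tag{19}$$

(a) Take $\beta=1/2$, $S_j=(I+T_j)/2$, and
$$w(z)=\Big(\frac{2+z^{-1}}3\Big)^6=\sum_{k=0}^6w_kz^{-k}.$$
The explicit scheme
$$v_n^1=\sum_kw_kx_{n-k},\qquad \sum_kw_kv_{n-k}^2=S_1v_n^1,\qquad x_{n+1}=S_2v_n^2$$
has transfer function (18), with the required past values serving as states.

If $S_1$ is affine, then $\sum_kw_k(v^2_{n-k}-S_1x_{n-k})=0$. The only characteristic root is $-1/2$, so $v_n^2-S_1x_n$ decreases geometrically. Taking $S_1=S_2=I$ verifies (H1), and the weights are $(\beta,\beta)$. For affine data, the scheme is the iteration of the averaged mapping $S_2S_1$ with summable errors, and it converges weakly [1].

Suppose there were a certificate at level $0.55$. By (19), $1/3<\tau<3$. Let $z_1=e^{2\pi\mathrm i/5}$ and $z_2=z_1^2$. Since $d_j(z^2)\le4d_j(z)$ and $z_2^2=\bar z_1$, we have $d_j(z_1)/d_j(z_2)\in[1/4,4]$. It follows that $|w(z_1)/w(z_2)|<36$. However,
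$$\Big|\frac{w(z_1)}{w(z_2)}\Big|=\Big(\frac{4+\sqrt5}{4-\sqrt5}\Big)^3>44 .$$
Hence $\eta_*\ge0.55$, and Theorem 2 gives the periodic orbit.

(b) Take $\beta=0.99$ and $w=W/W(1)$, where
$$W(z)=1+\frac{1-\sigma}5\sum_{k\ge0}\sigma^k\cos(k)\,z^{-k},\qquad 0<\sigma<1.$$
This function has degree two and satisfies $|W-1|\le1/5$ for $|z|\ge1$. The two nonzero entries of $G_0$ have degree at most two. Thus $G_0$ has a stable realization with at most four states $\xi$. Add the state $y$, with $y^+=y-a^Tr$, and use the coordinates $(y,\xi+\mathbf 1y)$. This gives an explicit scheme satisfying (H1) and (H2).

Write $|W|^2=1+h$ on $\mathbb T$. The Fourier coefficients of $h$ have absolute sum at most $11/25$. Let $h_+$ have their absolute values as its coefficients, and put $\rho=\sum_{n\ge1}h_+^n$. Then $\rho(1)<1$ and $\rho=h_++h_+\rho$. Consequently, both $1-\rho$ and $(1+h)(1-\rho)$ have nonpositive nonconstant Fourier coefficients, which are even and decay exponentially.

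Normalize these two functions to equal $\beta$ at 1, and call them $d_1,d_2$. They have the required form with infinitely many $c_{jjk}\ge0$, and $d_1|w|^2=d_2$. Hence $\Pi$ is diagonal and uniformly positive definite. Since $\sup\|\Pi_{jjk}\|=O(1+k)$, a sufficiently long truncation is a certificate.

Now fix $K$. Choose $z'\in\mathbb T$, close to $e^{\mathrm i}$ but different from it, such that
$$\frac1{1.01}\le\frac{|1-z'^k|^2}{|1-e^{\mathrm ik}|^2}\le1.01\qquad(1\le k\le K).$$
For a certificate of lag at most $K$, the function $\sqrt{d_1/d_2}$ changes by a factor of at most $1.01$ between these two points. At level $1/2$, (19) gives $1/1.02<\tau<1.02$. Thus $|w(e^{\mathrm i})/w(z')|<1.06$. This ratio tends to $1.1$ as $\sigma\to1$, so no such certificate exists when $\sigma$ is close to 1. $\square$

## 5. Concluding Remarks

Starting from the rule in [9], we have characterized convergence under square-summable defects for well-defined, consistent schemes with constant coefficients and positive weights. Whenever such a scheme converges for all data, finitely many instances of the defining operator inequality prove it, and its viscosity version converges strongly under (5) alone. Below the critical level, an exact periodic orbit disproves convergence. Theorem 5 shows that neither nonlinear test problems nor arbitrarily long lags can be dispensed with.

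The results do not cover variable coefficients, or weights that are zero or negative. At $\eta=\eta_*>0$, a well-defined scheme is unstable under square-summable defects, but we do not decide whether all its exact orbits converge.

## References

1. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
2. Mann, W.R. Mean value methods in iteration. *Proc. Am. Math. Soc.* **1953**, *4*, 506–510.
3. Ishikawa, S. Fixed points by a new iteration method. *Proc. Am. Math. Soc.* **1974**, *44*, 147–150.
4. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. *Set-Valued Var. Anal.* **2024**, *32*, 10.
5. Alghamdi, M.A.; Alghamdi, M.A.; Shahzad, N.; Xu, H.K. The implicit midpoint rule for nonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 96.
6. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
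7. Xu, H.K.; Alghamdi, M.A.; Shahzad, N. The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. *Fixed Point Theory Appl.* **2015**, *2015*, 41.
8. Ke, Y.; Ma, C. The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. *Fixed Point Theory Appl.* **2015**, *2015*, 190.
9. Postolache, M.; Nandal, A.; Chugh, R. Strong convergence of a new generalized viscosity implicit rule and some applications in Hilbert space. *Mathematics* **2019**, *7*, 773.
10. Burrage, K.; Butcher, J.C. Stability criteria for implicit Runge–Kutta methods. *SIAM J. Numer. Anal.* **1979**, *16*, 46–57.
11. Butcher, J.C. The equivalence of algebraic stability and AN-stability. *BIT* **1987**, *27*, 510–533.
12. Megretski, A.; Treil, S. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Syst. Estim. Control* **1993**, *3*, 301–319.
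13. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
14. Willems, J.C.; Brockett, R.W. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control* **1968**, *13*, 539–549.
15. D'Amato, F.J.; Rotea, M.A.; Megretski, A.V.; Jönsson, U.T. New results for analysis of systems with repeated nonlinearities. *Automatica* **2001**, *37*, 739–747.
16. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
17. Zhang, G.; Bao, X.; Lessard, L.; Grosse, R. A unified analysis of first-order methods for smooth games via integral quadratic constraints. *arXiv* **2020**, arXiv:2009.11359.
18. Kharitenko, A.; Scherer, C.W. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. Preprint, 2022.
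19. Upadhyaya, M.; Banert, S.; Taylor, A.B.; Giselsson, P. Automated tight Lyapunov analysis for first-order methods. *Math. Program.* **2025**, *209*, 133–170.
20. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
21. Seiler, P.; Carrasco, J. Construction of periodic counterexamples to the discrete-time Kalman conjecture. *IEEE Control Syst. Lett.* **2021**, *5*, 1291–1296.
22. Wells, J.H.; Williams, L.R. *Embeddings and Extensions in Analysis*; Springer: Berlin, Germany, 1975.
23. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
24. Rantzer, A. On the Kalman–Yakubovich–Popov lemma. *Syst. Control Lett.* **1996**, *28*, 7–10.
25. Dörfler, F.; Bullo, F. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I* **2013**, *60*, 150–163.
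26. Bartz, S.; Dao, M.N.; Phan, H.M. Conical averagedness and convergence analysis of fixed point algorithms. *J. Glob. Optim.* **2022**, *82*, 351–373.

*Note on Theorem 1(c).* The words "$\e$-independent choices of" are a misprint. The statement should read: *For all $\eta$-data, every orbit with $\sum\|e_n\|^2<\infty$ has bounded states.*
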